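# Exact condition numbers of linear-quadratic two-stage stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 49K40.

*Key words and phrases.* Two-stage linear-quadratic problems, conditioning, Lipschitz modulus, Wasserstein distance, simple recourse.

**Abstract.** Emich, Henrion and Römisch estimated from above the Lipschitz modulus of the solution mapping of linear-quadratic two-stage problems with a positive definite dual matrix $B$. We derive exact formulae and lower bounds. For a fixed technology matrix, right-hand side $A\xi+b$ and first-stage Hessian $\sigma I$ with $\sigma>0$, we bound the modulus by an explicit spectral quantity. The bound applies to $N$ scenarios and, in the quadratic Wasserstein distance, to all distributions with finite second moment. Suppose that strict complementarity holds in the first stage. If $AA^\top$ is a multiple of $B$, then the bound equals the Wasserstein modulus and gives the scenario modulus up to a factor $1+O(N^{-2})$, however degenerate the second stage is. For other surjective $A$, the additional loss is at most the condition number of $B^{-1/2}A$. Unless P = NP, no polynomial-time estimate achieves a smaller power of either loss factor. For random technology matrices, we obtain an exact finite formula for the scenario modulus under a rank condition.

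## 1 Introduction

A condition number measures how strongly errors in the data of a problem can be amplified in its solution. For optimization problems, the Lipschitz modulus of the solution mapping serves this purpose [6]. An upper estimate of the modulus can certify that a problem is well conditioned. Recognizing ill-conditioning, or comparing two models, also requires a lower estimate.

We study this question for the linear-quadratic two-stage model of Rockafellar and Wets [14],

$$\min\Big\{f_P(x):=\langle c,x\rangle+\tfrac12\langle x,Cx\rangle+\int_{\mathbb R^s}\theta\big(h(\xi)-T(\xi)x\big)\,P(d\xi)\ \Big|\ x\in X\Big\},\tag{1}$$

$$\theta(v):=\max_{z\in Z}\big\{\langle v,z\rangle-\tfrac12\langle z,Bz\rangle\big\}.\tag{2}$$

Throughout, $X\subseteq\mathbb R^m$ and $Z\subseteq\mathbb R^k$ are nonempty convex polyhedra, $C$ is symmetric positive semidefinite, $B$ is symmetric positive definite, and $h,T$ are continuously differentiable. We speak of the *affine model* if $T$ is constant and $h(\xi)=A\xi+b$. *Simple recourse* is the affine model with $C=\sigma I$, $B=\tau I$ and $Z=[-q^-,q^+]$, where $q^\pm>0$.

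Let $\mathcal S(P)$ be the solution set of (1). For $p=(\xi^1,\dots,\xi^N)$, put $P_p:=N^{-1}\sum_i\delta_{\xi^i}$ and $S(p):=\mathcal S(P_p)$.

Shapiro, Homem-de-Mello and Kim [17] defined a condition number for piecewise linear stochastic programs through sample sizes. Our starting point is the work of Emich, Henrion and Römisch [7], who proposed $\operatorname{lip}S(\bar p,\bar x)$ as the condition number of (1). They proved an inclusion for the coderivative of $S$, assuming calmness, linear independence of the active constraints of $Z$, and surjectivity of the technology matrices [7, Theorem 5.1]. For simple recourse they deduced [7, Theorem 5.2]

$$\operatorname{lip}S(\bar p,\bar x)\le\frac{\|A\|\,\Delta}{N\sigma\tau-\|T\|\,\Delta}\qquad\text{if}\quad N\sigma\tau>\|T\|\,\Delta,\tag{3}$$

provided that $T$ is surjective and strict complementarity holds at $\bar x$. The quantity $\Delta\in[0,N\|T\|_F]$ is recalled in Section 5.2.

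Several other results are related. Cánovas, Fukushima and Parra [3] computed the modulus of convex quadratic programs through families of active sets, with all linear costs and right-hand sides perturbed. In (1), the first-stage data stay fixed. Lipschitz criteria and upper bounds for regularized least squares, including penalties of the form (2), are given in [2, 18]. Li, Liu and You [11] showed that computing Lipschitz constants of multiparametric quadratic programs is APX-hard.

Quantitative stability for general distributions is surveyed in [15], and Hölder estimates in Wasserstein distances can be found in [4]. For smooth strongly convex losses, Lipschitz dependence follows from a standard monotonicity argument (see, e.g., [12]). The exact Wasserstein sensitivities of robust optimizers in [1] require twice differentiable losses and interior solutions. The function $\theta$ is in general not twice differentiable.

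Our main result, Theorem 5.1, replaces the exponentially many second-stage active sets by two matrices. To illustrate it, consider simple recourse with $A=I$ and $\sigma>0$, and assume strict complementarity in the first stage. For every $P$ with finite second moment, the modulus in the quadratic Wasserstein distance is

$$\operatorname{lip}\mathcal S(P,\bar x)=\max_j\ \max_{\mu_j^-\le\mu\le\mu_j^+}\frac{\sqrt\mu}{\sigma\tau+\mu}.\tag{4}$$

Here, $\mu_j^\pm$ are the ordered eigenvalues of $T^\top\operatorname{diag}(d^\pm)T$ on the subspace defined by the active first-stage constraints. The numbers $d_l^-$ and $d_l^+$ are the probabilities that the $l$th residual lies in the open and in the closed quadratic zone of $\theta$, respectively. For $P=P_{\bar p}$, the same expression gives $\sqrt N\operatorname{lip}S(\bar p,\bar x)$ up to a factor $1+O(N^{-2})$, and gives it exactly in the parameter range of (3). For arbitrary $A$ and $\sigma>0$, we obtain an upper bound that improves (3) and needs none of its three hypotheses.

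Section 4 provides the underlying finite formulae, including one for random $T$. Section 5 derives the spectral formula and shows that its two loss factors are optimal in the exponent among polynomial-time estimates, unless P = NP. The use of faces and smooth selections is classical [5, 13, 16], and the function maximized in (4) is familiar from Tikhonov regularization [8]. The hardness proof adapts an idea of Khachiyan [10], also used by Tunçel [19].

## 2 Concepts and notation

Vector norms are Euclidean and matrix norms are spectral, except for the Frobenius norm $\|\cdot\|_F$. The symbol $\preceq$ denotes the semidefinite order.

**Definition 2.1.** Let $\Sigma$ be a multifunction between metric spaces and let $\bar x\in\Sigma(\bar p)$. The modulus $\operatorname{lip}\Sigma(\bar p,\bar x)$ is the infimum of all $\ell\ge0$ such that $d(x,\Sigma(p'))\le\ell\, d(p,p')$ for all $p,p'$ near $\bar p$ and all $x\in\Sigma(p)$ near $\bar x$. If it is finite, then $\Sigma$ has the *Aubin property* at $(\bar p,\bar x)$.

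For continuous single-valued mappings this is the usual local Lipschitz modulus, which is upper semicontinuous in $\bar p$.

**Proposition 2.1** (see [16, Section 4.1]). *Let $g$ be continuous near $\bar p\in\mathbb R^d$, with $g(p)\in\{g_1(p),\dots,g_l(p)\}$ for continuously differentiable $g_j$. Then $g$ is Lipschitz near $\bar p$. Its modulus at $\bar p$ is the maximum of $\|\nabla g_j(\bar p)\|$ over the nonempty set of indices $j$ with $\bar p\in\operatorname{cl}\operatorname{int}\{g=g_j\}$.*

We write $\mathcal P_2$ for the distributions on $\mathbb R^s$ with finite second moment, equipped with

$$W_2(P,P'):=\inf\big\{(\mathbb E\|\xi-\xi'\|^2)^{1/2}\mid\xi\sim P,\ \xi'\sim P'\big\}.$$

Convergence in $W_2$ implies convergence of the integrals of continuous functions of at most quadratic growth [20, Chapter 6]. The empirical measures of an i.i.d. sample from $P\in\mathcal P_2$ converge to $P$ in $W_2$ almost surely. Moreover,

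$$W_2(P_p,P_{p'})\le N^{-1/2}\|p-p'\|,\tag{5}$$

with equality after a suitable renumbering of the scenarios in $p'$.

Next we recall some polyhedral geometry (see [13, 16]). For a nonempty face $F$ of a polyhedron $Y$, let $L_F$ be the subspace parallel to $F$. Let $N_F$ be the normal cone to $Y$ at the points of $\operatorname{ri}F$. Then $\operatorname{span}N_F=L_F^\perp$, and the graph of the normal cone mapping $N_Y(\cdot)$ is $\bigcup_F F\times N_F$.

**Definition 2.2.** For $n\in N_Y(y)$, the set of *active faces* is
$$\mathcal F_Y(y,n):=\{F\mid y\in F,\ n\in N_F\}.$$

The active faces are exactly those with $F^-\subseteq F\subseteq F^+$, where $F^-$ is the smallest face containing $y$ and $F^+=\operatorname{argmax}_Y\langle n,\cdot\rangle$. One has $y\in\operatorname{ri}F^-$ and $n\in\operatorname{ri}N_{F^+}$. Hence, for every active $F$,

$$(y+e,n+e^*)\in F\times N_F\quad\text{for all small }e\in L_{F^-},\ e^*\in L_{F^+}^\perp.\tag{6}$$

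*Strict complementarity* means $n\in\operatorname{ri}N_Y(y)$, or equivalently $F^-=F^+$. Since the finitely many sets $F\times N_F$ are closed,

$$\mathcal F_Y(y',n')\subseteq\mathcal F_Y(y,n)\quad\text{for all }(y',n')\in\operatorname{gr}N_Y\text{ near }(y,n).\tag{7}$$

## 3 Two condition numbers for linear-quadratic two-stage problems

Let $z(v)$ be the maximizer in (2). It is characterized by $v-Bz(v)\in N_Z(z(v))$. The mapping $z(\cdot)$ is globally Lipschitz and equals $\nabla\theta$. Put $\mathcal F(v):=\mathcal F_Z(z(v),v-Bz(v))$, and denote the extreme elements of this set by $F^\pm(v)$.

For a face $F$ of $Z$ and a basis matrix $U$ of $L_F$, define

$$V_F:=BF+N_F=\{v\mid F\in\mathcal F(v)\},\qquad D_F:=U(U^\top BU)^{-1}U^\top,$$

with $D_F=0$ if $L_F=\{0\}$. The polyhedra $V_F$ cover $\mathbb R^k$. They have nonempty interior because $\mathbb R^k=BL_F\oplus L_F^\perp$. On $V_F$, the point $z(v)$ coincides with the maximizer $z_F(v)$ over the affine hull of $F$. The mapping $z_F$ is affine with derivative $D_F$. Since $B^{1/2}D_FB^{1/2}$ is the orthogonal projector onto $B^{1/2}L_F$, we have

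$$\operatorname{im}D_F=L_F,\qquad D_FBD_F=D_F,\qquad 0\preceq D_F\preceq D_{F'}\preceq B^{-1}\quad(F\subseteq F').\tag{8}$$

We work in two settings: either $P=P_{\bar p}$, or the model is affine and $P\in\mathcal P_2$. For $\bar x\in\mathcal S(P)$, the respective condition numbers are

$$\kappa_N:=\sqrt N\operatorname{lip}S(\bar p,\bar x),\qquad\kappa_W:=\operatorname{lip}\mathcal S(P,\bar x),$$

where the second refers to $(\mathcal P_2,W_2)$. Whenever both are defined, (5) gives $\kappa_N\le\kappa_W$.

Put $\bar n:=-\nabla f_P(\bar x)\in N_X(\bar x)$ and $\mathcal E:=\mathcal F_X(\bar x,\bar n)$. Let $E^\pm$ be the extreme elements of $\mathcal E$, and write $L^\pm:=L_{E^\pm}$. With the residual $v(\xi):=h(\xi)-T(\xi)\bar x$, define

$$M^\pm:=\int T(\xi)^\top D_{F^\pm(v(\xi))}\,T(\xi)\,P(d\xi).$$

We shall use a second-order condition and a first-stage condition:

$$C+M^-\text{ is positive definite on }L^+,\tag{SO}$$

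$$CL^-+(L^+)^\perp+\operatorname{im}M^-=\mathbb R^m.\tag{FS}$$

Condition (SO) is automatic if $C$ is positive definite. Condition (FS) says that $u=0$ is the only $u\in L^+$ with $M^-u=0$ and $Cu\perp L^-$. Therefore (FS) implies (SO). The two are equivalent if strict complementarity holds at $\bar x$, and also if $C=0$.

**Proposition 3.1.** *Under (SO), $\mathcal S(P)=\{\bar x\}$. Suppose that $P_\nu=P_{p_\nu}$ with $p_\nu\to\bar p$, or that the model is affine and $P_\nu\to P$ in $W_2$. Then, for every $\varepsilon>0$ and all large $\nu$, the set $\mathcal S(P_\nu)$ is nonempty and lies within distance $\varepsilon$ of $\bar x$.*

*Proof.* Let $\bar x+u\in\mathcal S(P)$. Then $f_P$ is constant between $\bar x$ and $\bar x+u$, so
$$\langle\nabla f_P(\bar x+tu),u\rangle=0\qquad(0\le t\le1).$$
Taking $t=0$ gives $\bar x+u\in E^+$, hence $u\in L^+$. For each $\xi$ there is a face $F(\xi)\in\mathcal F(v(\xi))$ with $v(\xi)-tT(\xi)u\in V_{F(\xi)}$ for all small $t\ge0$. Differentiating at $t=0$ from the right, we obtain by dominated convergence and (8) that

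$$0=\langle u,Cu\rangle+\int\langle T(\xi)u,D_{F(\xi)}T(\xi)u\rangle\,P(d\xi)\ge\langle u,(C+M^-)u\rangle.$$

Thus $u=0$.

The finite convex functions $f_{P_\nu}$ converge pointwise to $f_P$, hence uniformly on compact sets. For large $\nu$, we therefore have $f_{P_\nu}>f_{P_\nu}(\bar x)$ on $\{x\in X\mid\|x-\bar x\|=\varepsilon\}$. The second assertion follows by convexity. □

For $E\in\mathcal E$, let $U_E$ be an orthonormal basis matrix of $L_E$. Under (SO), and for $M\succeq M^-$, we put

$$R(E,M):=U_E\big(U_E^\top(C+M)U_E\big)^{-1}U_E^\top,$$

with $R(E,M)=0$ if $L_E=\{0\}$.

## 4 Computation of the Lipschitz moduli

### 4.1 Perturbation of the scenarios

Let $P=P_{\bar p}$, with general $h$ and $T$. For $w=(x,n,z^1,n^1,\dots,z^N,n^N)$, put

$$\Theta(p,w):=\Big(c+Cx+n-\frac1N\sum_{i=1}^NT(\xi^i)^\top z^i,\ \big(Bz^i+n^i+T(\xi^i)x-h(\xi^i)\big)_{i=1}^N\Big).$$

A *pattern* $\pi=(E,F_1,\dots,F_N)$ consists of a face of $X$ and $N$ faces of $Z$. It defines the polyhedron
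$$\Omega_\pi:=E\times N_E\times\prod_i(F_i\times N_{F_i}).$$
We have $x\in S(p)$ if and only if $x$ is the first component of some $w\in\bigcup_\pi\Omega_\pi$ with $\Theta(p,w)=0$. This $w$ is determined by $(p,x)$ and depends continuously on it.

Let $\bar w$ correspond to $(\bar p,\bar x)$. The patterns with $\bar w\in\Omega_\pi$ form the set $\Pi:=\mathcal E\times\prod_i\mathcal F(v(\bar\xi^i))$. Write $F_i^\pm:=F^\pm(v(\bar\xi^i))$ and

$$T_i:=T(\bar\xi^i),\qquad A_i:=\nabla v(\bar\xi^i),\qquad Y_i:=\nabla\big(T(\cdot)^\top\bar z^i\big)(\bar\xi^i).$$

For $\pi\in\Pi$, define

$$M_\pi:=\frac1N\sum_{i=1}^NT_i^\top D_{F_i}T_i,\qquad K_\pi:=\frac1N\big(T_1^\top D_{F_1}A_1+Y_1\,\big|\cdots\big|\,T_N^\top D_{F_N}A_N+Y_N\big).$$

Under (SO), put $J_\pi:=R(E,M_\pi)K_\pi$.

The following rank condition ensures that every pattern can be reached by moving the scenarios alone:

$$\nabla\Theta(\bar p,\bar w)\big(\mathbb R^{Ns}\times\mathcal L\big)=\mathbb R^{m+Nk},\qquad\mathcal L:=L^-\times(L^+)^\perp\times\prod_i\big(L_{F_i^-}\times L_{F_i^+}^\perp\big).\tag{TR}$$

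**Lemma 4.1.** *In the affine model with surjective $A$, (FS) implies (TR).*

*Proof.* Variations of the scenarios give arbitrary values to the last $N$ blocks of $\nabla\Theta$ and do not affect the first. The first block ranges over $CL^-+(L^+)^\perp+\sum_iT^\top L_{F_i^-}$. By (8), the last sum equals $\operatorname{im}M^-$. □

**Theorem 4.1.** *Let $\bar x\in S(\bar p)$.*

*(i) Under (SO), $S$ is single-valued and Lipschitz near $\bar p$, and $\operatorname{lip}S(\bar p,\bar x)=\|J_\pi\|$ for some $\pi\in\Pi$.*

*(ii) Under (TR), $S$ has the Aubin property at $(\bar p,\bar x)$ if and only if (SO) holds. In that case,*
$$\operatorname{lip}S(\bar p,\bar x)=\max_{\pi\in\Pi}\|J_\pi\|.$$

*Proof.* Let $\pi\in\Pi$. On the affine hull of $\Omega_\pi$, the variables $z^i,n^i,n$ can be eliminated from $\Theta=0$. What remains is

$$x\in\bar x+L_E,\qquad g_\pi(p,x):=c+Cx-\frac1N\sum_iT(\xi^i)^\top z_{F_i}\big(h(\xi^i)-T(\xi^i)x\big)\in L_E^\perp.\tag{9}$$

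The mapping $g_\pi$ is continuously differentiable, with $\nabla_xg_\pi=C+M_\pi$ and $\nabla_pg_\pi=-K_\pi$ at $(\bar p,\bar x)$.

(i) We have $M_\pi\succeq M^-$ and $L_E\subseteq L^+$. By the implicit function theorem, (9) has a locally unique $C^1$ solution $x_\pi(p)$, and $\nabla x_\pi(\bar p)=J_\pi$. Proposition 3.1 and (7) yield
$$\emptyset\ne S(p)\subseteq\{x_\pi(p)\mid\pi\in\Pi\}$$
for $p$ near $\bar p$. Being convex, $S(p)$ is a singleton. Since $S$ is locally bounded and has a closed graph, it is continuous near $\bar p$. Now apply Proposition 2.1.

(ii) Fix $\pi\in\Pi$ and $w^\circ\in\operatorname{ri}\Omega_\pi$. By (TR) and the implicit function theorem, the equation
$$\Theta\big(p,(1-t)(\bar w+e)+tw^\circ\big)=0$$
has solutions $(p_t,e_t)\in\mathbb R^{Ns}\times\mathcal L$ that tend to $(\bar p,0)$ as $t\downarrow0$. By (6), $\bar w+e_t\in\Omega_\pi$ for small $t$. Hence
$$w_t:=(1-t)(\bar w+e_t)+tw^\circ\in\operatorname{ri}\Omega_\pi.$$

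Let $x_t$ be the first component of $w_t$. Near $(p_t,x_t)$, the graph of $S$ coincides with the solution set of (9). Indeed, $\pi$ is the only pattern whose polyhedron contains $w_t$, and $\Omega_\pi$ agrees with its affine hull near $w_t$.

If (SO) holds, then $S=x_\pi$ near $p_t$. Therefore
$$\operatorname{lip}S(\bar p,\bar x)\ge\lim_{t\downarrow0}\|\nabla x_\pi(p_t)\|=\|J_\pi\|.$$
Together with (i), this proves the formula.

Conversely, let the Aubin property hold with constant $\ell$. Take $\pi=(E^+,F_1^-,\dots,F_N^-)$ and any $\dot p\in\mathbb R^{Ns}$. For small $t,\varepsilon>0$, the set $S(p_t+\varepsilon\dot p)$ contains a point within distance $\ell\varepsilon\|\dot p\|$ of $x_t$. Insert these points into (9) and pass to cluster points of the difference quotients, first as $\varepsilon\downarrow0$ and then as $t\downarrow0$. This yields a vector $\dot x$ with

$$(C+M^-)\dot x-K_\pi\dot p\perp L^+.\tag{10}$$

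Now let $u\in L^+$ satisfy $\langle u,(C+M^-)u\rangle=0$. Then $Cu=0$ and $D_{F_i^-}T_iu=0$ for all $i$. Since $\dot p$ was arbitrary, (10) gives $K_\pi^\top u=0$, and thus $Y_i^\top u=0$ for all $i$. Consequently, $u$ is orthogonal to every vector
$$Ce+e^*-\frac1N\sum_i\big(T_i^\top e^i+Y_i\dot\xi^i\big),\qquad e^*\perp L^+,\quad e^i\in L_{F_i^-}.$$
These vectors include all values of the first block in (TR). Hence $u=0$. □

Theorem 4.1 requires no calmness assumption, no constraint qualification for $Z$, and no surjectivity of the $T_i$.

### 4.2 Perturbation of the distribution

From now on the model is affine. A perturbation in $W_2$ can split an atom among several active faces, which leads to a convexification of the set of patterns. Put

$$M_F:=T^\top D_FT,\qquad G_F:=T^\top D_FAA^\top D_FT.$$

With $\mathcal G$ running through the finitely many values of $\mathcal F(\cdot)$, define the polytope

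$$\mathcal C:=\sum_{\mathcal G}P\big(\mathcal F(v(\xi))=\mathcal G\big)\,\operatorname{conv}\{(M_F,G_F)\mid F\in\mathcal G\}.$$

Every $(M,G)\in\mathcal C$ satisfies $M^-\preceq M\preceq M^+$, and both $M^-$ and $M^+$ occur as first components. Under (SO), set

$$\gamma(E,M,G):=\|R(E,M)\,G\,R(E,M)\|^{1/2},\qquad\gamma^*:=\max_{\mathcal E\times\mathcal C}\gamma.$$

If $P=P_{\bar p}$, $\pi\in\Pi$ and $G_\pi:=N^{-1}\sum_iG_{F_i}$, then $NK_\pi K_\pi^\top=G_\pi$. Thus

$$(M_\pi,G_\pi)\in\mathcal C,\qquad\sqrt N\,\|J_\pi\|=\gamma(E,M_\pi,G_\pi).\tag{11}$$

**Theorem 4.2.** *In the affine model, let $P\in\mathcal P_2$ and $\bar x\in\mathcal S(P)$ satisfy (SO). Then $\mathcal S$ is single-valued and Lipschitz near $P$, and $\kappa_W\le\gamma^*$. Equality holds in each of the following cases:*

*(a) $A$ is surjective and (FS) holds;*

*(b) $\mathcal E$ is a singleton and $\mathcal F(v(\xi))$ is a singleton $P$-almost surely.*

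*In case (b), the condition numbers $\kappa_N$ of the problems built from an i.i.d. sample of $P$ converge to $\kappa_W$ almost surely.*

*Proof. Step 1: semicontinuity.* Let $P_\nu\to P$ and $x_\nu\in\mathcal S(P_\nu)$. We mark the objects associated with $(P_\nu,x_\nu)$ by the index $\nu$. Proposition 3.1 gives $x_\nu\to\bar x$. Since $z(\cdot)$ is Lipschitz, $\nabla f_{P_\nu}(x_\nu)\to\nabla f_P(\bar x)$. By (7), $\mathcal E_\nu\subseteq\mathcal E$ for large $\nu$.

The support function of $\mathcal C$ in a direction $Q$ is the integral of
$$v\mapsto\max_{F\in\mathcal F(v)}\langle Q,(M_F,G_F)\rangle$$
with respect to the law of the residual. This integrand is bounded and, by (7), upper semicontinuous. The laws of the residuals converge weakly. By the portmanteau theorem, every cluster point of a sequence $(M_\nu,G_\nu)\in\mathcal C_\nu$ therefore belongs to $\mathcal C$.

The sets $\mathcal C_\nu$ are uniformly bounded. It follows that (SO) holds at $(P_\nu,x_\nu)$ for large $\nu$, and that $\limsup_\nu\gamma_\nu^*\le\gamma^*$. By Proposition 3.1, $\mathcal S$ is single-valued and continuous near $P$.

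*Step 2: the upper bound.* Given $\varepsilon>0$, choose $\delta>0$ such that, on the ball of radius $3\delta$ around $P$, the mapping $\mathcal S$ is single-valued and continuous, (SO) holds, and the corresponding maximum of $\gamma$ is at most $\gamma^*+\varepsilon$.

Let $P_p$ and $P_{p'}$ lie in the open ball of radius $\delta$, numbered so that equality holds in (5). The measures associated with the segment $[p,p']$ lie in the larger ball. By Theorem 4.1(i) and (11), the modulus of $S$ is at most $N^{-1/2}(\gamma^*+\varepsilon)$ along this segment. Hence

$$\|\mathcal S(P_p)-\mathcal S(P_{p'})\|\le(\gamma^*+\varepsilon)\,W_2(P_p,P_{p'}).$$

This holds for every $N$, so it extends to the whole open ball by density and continuity. Thus $\kappa_W\le\gamma^*$.

*Step 3: case (b).* Here $\mathcal E\times\mathcal C$ is a single point. Let $P_{p_N}\to P$, where $p_N$ consists of $N$ scenarios. Theorem 4.1(i), (11) and Step 1 show that the associated numbers $\kappa_N$ tend to $\gamma^*$. Each of them is at most the modulus of $\mathcal S$ at $P_{p_N}$. Upper semicontinuity of the modulus gives $\kappa_W\ge\gamma^*$. This also proves the assertion on samples.

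*Step 4: case (a).* Fix $E\in\mathcal E$ and $(M,G)\in\mathcal C$ with $\gamma:=\gamma(E,M,G)>0$. We construct nearby distributions at which this triple governs the solution.

On a suitable probability space, choose $\xi\sim P$ and a random face $F\in\mathcal F(v)$, where $v:=v(\xi)$, such that $\mathbb E(M_F,G_F)=(M,G)$. Put $D^-:=D_{F^-(v)}$. Let $\chi_j$ be the indicator of the event
$$z(v)+D^-Ty\in F^-(v)\quad\text{for all }\|y\|\le1/j.$$
Since $z(v)\in\operatorname{ri}F^-(v)$, we have $\chi_j\uparrow1$. The matrices $\mathbb E(\chi_jT^\top D^-T)$ thus increase to $M^-$. Fix $j$ so large that $\widetilde M:=\mathbb E(\chi_jT^\top D^-T)$ has the same range as $M^-$.

Choose $(x^\circ,n^\circ)\in\operatorname{ri}E\times\operatorname{ri}N_E$ and, for every face $F'$ of $Z$, a point $v^\circ_{F'}\in\operatorname{int}V_{F'}$. By (FS), there are $e\in L^-$, $e^*\perp L^+$ and $y\in\mathbb R^m$ with

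$$Ce+e^*-\widetilde My=-\big(c+Cx^\circ+n^\circ-T^\top\mathbb Ez(v_F^\circ)\big).\tag{12}$$

For small $t>0$ and $t':=t/(1-t)$, put

$$\begin{aligned}
x_t&:=(1-t)(\bar x+t'e)+tx^\circ,\\
n_t&:=(1-t)(\bar n+t'e^*)+tn^\circ,\\
v_t&:=(1-t)(v+t'\chi_jBD^-Ty)+tv_F^\circ.
\end{aligned}$$

By (6), $(x_t,n_t)\in\operatorname{ri}E\times\operatorname{ri}N_E$. If $t'\|y\|\le1/j$, then
$$v+t'\chi_jBD^-Ty=B\big(z(v)+t'\chi_jD^-Ty\big)+\big(v-Bz(v)\big)\in BF+N_F=V_F.$$
Therefore $V_F$ contains a ball around $v_t$ whose radius is positive and nonrandom. Since $z(\cdot)$ is affine on $V_F$,
$$z(v_t)=(1-t)z(v)+t\big(\chi_jD^-Ty+z(v_F^\circ)\big).$$
Combining this with (12) and the definition of $\bar n$, we obtain

$$c+Cx_t+n_t=T^\top\mathbb Ez(v_t).\tag{13}$$

Let $A^\dagger$ be a right inverse of $A$, and set
$$\xi_t:=\xi+A^\dagger\big(v_t-v+T(x_t-\bar x)\big).$$
Then $A\xi_t+b-Tx_t=v_t$. By (13), $x_t$ solves (1) for the law of $\xi_t$. Moreover, $\xi_t\to\xi$ in mean square as $t\downarrow0$.

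Write $R:=R(E,M)$, and let $u$ be a unit eigenvector of $RGR$ for the eigenvalue $\gamma^2$. Put
$$\zeta:=A^\top D_FTRu,\qquad\dot x:=RGRu\in L_E.$$
The random vector $\zeta$ is bounded, $\mathbb E\|\zeta\|^2=\gamma^2$, and $\|\dot x\|=\gamma^2$.

Replace $(\xi_t,x_t)$ by $(\xi_t+\varepsilon\zeta,x_t+\varepsilon\dot x)$. For small $\varepsilon>0$, the residual stays in $V_F$. The gradient of the objective therefore changes by
$$\varepsilon\big((C+M)\dot x-GRu\big)\in L_E^\perp.$$
Thus the new point lies in $E$ and the new negative gradient lies in $N_E$, so the new point is optimal. The solution has moved by $\varepsilon\gamma^2$, and the distribution by at most $\varepsilon\gamma$. Letting $\varepsilon\downarrow0$ and then $t\downarrow0$ gives $\kappa_W\ge\gamma$. □

## 5 A spectral formula for the condition number

### 5.1 Reduction to two matrices

Let $C=\sigma I$ with $\sigma\ge0$. For $E\in\mathcal E$, denote by $\lambda_j^\pm(E)$, $j=1,\dots,\dim E$, the eigenvalues of $U_E^\top M^\pm U_E$ in increasing order. Define

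$$\Lambda:=\bigcup_{E\in\mathcal E}\ \bigcup_j\ [\lambda_j^-(E),\lambda_j^+(E)].$$

Condition (SO) holds if and only if $\sigma>0$ or $0\notin\Lambda$. In that case, put

$$\varphi(\lambda):=\frac{\sqrt\lambda}{\sigma+\lambda},\qquad\Gamma:=\max_{\lambda\in\Lambda}\varphi(\lambda),$$

where the maximum over the empty set is zero. The function $\varphi$ increases up to $\lambda=\sigma$ and decreases thereafter.

Let $a_-\le a_+$ be the square roots of the smallest and largest eigenvalues of $B^{-1}AA^\top$. For $\sigma>0$, put

$$\eta:=\frac{\|T^\top B^{-1}T\|}{N\sigma},\qquad\omega:=\frac{2+\eta}{2\sqrt{1+\eta}}.$$

Since $\omega^2=1+\eta^2/(4+4\eta)$, we have

$$1\le\omega\le\min\Big\{1+\frac{\eta^2}8,\ \sqrt{1+\frac\eta4}\Big\}.\tag{14}$$

**Theorem 5.1.** *Consider the affine model with $C=\sigma I$. Let $P\in\mathcal P_2$ and $\bar x\in\mathcal S(P)$ satisfy (SO).*

*(i) One has $\kappa_W\le a_+\Gamma$. If $P=P_{\bar p}$, then also $\kappa_N\le a_+\Gamma$.*

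*(ii) If (FS) holds, in particular if $\sigma=0$ or strict complementarity holds at $\bar x$, then*
$$a_-\Gamma\le\kappa_W\le a_+\Gamma.$$
*If, in addition, $AA^\top=a^2B$ with $a\ge0$, then $\kappa_W=a\Gamma$.*

*(iii) Let (FS) hold and let $P=P_{\bar p}$. If $\sigma$ lies in none of the open intervals $(\lambda_j^-(E),\lambda_j^+(E))$, then $\kappa_N\ge a_-\Gamma$. Otherwise, $\Gamma=1/(2\sqrt\sigma)$ and $\kappa_N\ge a_-\Gamma/\omega$.*

*Proof.* We have $a_-^2B\preceq AA^\top\preceq a_+^2B$. Since $D_FBD_F=D_F$, it follows that
$$a_-^2M\preceq G\preceq a_+^2M\qquad\text{for all }(M,G)\in\mathcal C.$$
Let $\lambda_j(E,M)$ be the ordered eigenvalues of $\widehat M:=U_E^\top MU_E$. From
$$R(E,M)\,M\,R(E,M)=U_E(\sigma I+\widehat M)^{-1}\widehat M(\sigma I+\widehat M)^{-1}U_E^\top,$$
we infer that

$$a_-\max_j\varphi(\lambda_j(E,M))\le\gamma(E,M,G)\le a_+\max_j\varphi(\lambda_j(E,M)).\tag{15}$$

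Because $M^-\preceq M\preceq M^+$, monotonicity of eigenvalues gives $\lambda_j(E,M)\in[\lambda_j^-(E),\lambda_j^+(E)]$. Hence $\gamma^*\le a_+\Gamma$, and (i) follows from Theorem 4.2.

For the lower bounds we may assume $a_->0$, so that $A$ is surjective. Since $\mathcal C$ is convex, every matrix on the segment from $M^-$ to $M^+$ is the first component of an element of $\mathcal C$. Along this segment, $\lambda_j(E,\cdot)$ is continuous and takes every value in $[\lambda_j^-(E),\lambda_j^+(E)]$. By (15), $\gamma^*\ge a_-\Gamma$. Theorem 4.2(a) now yields (ii).

For (iii), Lemma 4.1, Theorem 4.1(ii), (11) and (15) give

$$\kappa_N\ge a_-\,\varphi(\lambda_j(E,M_\pi))\quad\text{for all }\pi=(E,F_1,\dots,F_N)\in\Pi\text{ and all }j.\tag{16}$$

Suppose that $\sigma$ lies in none of the open intervals. Then $\varphi$ is monotone on each interval, so $\Gamma$ is attained at an endpoint. The endpoints correspond to the patterns $(E,F_1^-,\dots,F_N^-)$ and $(E,F_1^+,\dots,F_N^+)$. Thus $\kappa_N\ge a_-\Gamma$.

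Suppose instead that $\lambda_j^-(E)<\sigma<\lambda_j^+(E)$. Then $\sigma>0$ and $\Gamma=\varphi(\sigma)=1/(2\sqrt\sigma)$. Pass from the first of these two patterns to the second by replacing $F_i^-$ with $F_i^+$, one scenario at a time. By (8), each step adds to $M_\pi$ a positive semidefinite matrix of norm at most $\sigma\eta$. Hence some pattern along the way has $\lambda_j(E,M_\pi)\in[\sigma,\sigma(1+\eta)]$. By (16),
$$\kappa_N\ge a_-\,\varphi\big(\sigma(1+\eta)\big)=a_-\Gamma/\omega.\qquad\square$$

Under strict complementarity at $\bar x$, the set $\mathcal E$ has one element. Then $\Gamma$ is obtained from two symmetric eigenvalue problems of order at most $m$, although $\Pi$ may contain exponentially many patterns.

Without strict complementarity, there are two cases in which a single eigenvalue suffices. Provided that $\dim E^+\ge1$, the smallest and largest elements of $\Lambda$ are $\lambda_1^-(E^+)$ and $\lambda^+_{\dim E^+}(E^+)$. If the former is at least $\sigma$, or the latter is at most $\sigma$, then $\Gamma$ is the value of $\varphi$ at that eigenvalue. For linear first-stage costs, this gives $\Gamma=\lambda_1^-(E^+)^{-1/2}$ under (SO).

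### 5.2 Application to simple recourse

For simple recourse, $\tau D_F$ is the diagonal projector onto the free coordinates of $F$. Hence $\tau M^\pm=T^\top\operatorname{diag}(d^\pm)T$, where

$$d_l^-=P\big(-\tau q_l^-<v_l(\xi)<\tau q_l^+\big),\qquad d_l^+=P\big(-\tau q_l^-\le v_l(\xi)\le\tau q_l^+\big).$$

Furthermore, $a_+=\tau^{-1/2}\|A\|$, $a_-=\tau^{-1/2}\lambda_{\min}(AA^\top)^{1/2}$, and

$$\widehat\Gamma:=\tau^{-1/2}\Gamma=\max_{\mu\in\tau\Lambda}\frac{\sqrt\mu}{\sigma\tau+\mu}.$$

Thus (4) is a special case of Theorem 5.1(ii).

To compare with (3), let $P=P_{\bar p}$. Let $T^{(i)}$ consist of the rows $l$ of $T$ for which $-\tau q_l^-\le v_l(\bar\xi^i)\le\tau q_l^+$. The quantity used in [7] is $\Delta=\sum_i\|T^{(i)}\|_F$. Put $\mu^*:=\max(\tau\Lambda)$.

**Corollary 5.1.** *For simple recourse with $\sigma>0$, arbitrary $A$, $T$, $X$, and $\bar x\in S(\bar p)$,*

$$\operatorname{lip}S(\bar p,\bar x)\le\frac{\|A\|\,\widehat\Gamma}{\sqrt N}\le\frac{\|A\|}{2\sqrt{N\sigma\tau}}.$$

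*If $N\sigma\tau>\|T\|\Delta$, then*

$$\operatorname{lip}S(\bar p,\bar x)\le\frac{\|A\|}{\sqrt N}\,\frac{\sqrt{\mu^*}}{\sigma\tau+\mu^*}\le\frac{\|A\|\,\Delta}{N\sigma\tau}.\tag{17}$$

*The first inequality in (17) is an equality if, in addition, strict complementarity holds at $\bar x$ and $AA^\top$ is a multiple of the identity.*

*Proof.* The first assertion follows from Theorem 5.1(i) and $\varphi\le1/(2\sqrt\sigma)$. Next, $\tau M^+=N^{-1}\sum_i(T^{(i)})^\top T^{(i)}$ and $\|T^{(i)}\|\le\min\{\|T\|,\|T^{(i)}\|_F\}$. Therefore

$$\mu^*\le N^{-1}\sum_i\|T^{(i)}\|^2\le N^{-1}\min\{\|T\|\Delta,\ \Delta^2\}.$$

If $N\sigma\tau>\|T\|\Delta$, then $\mu^*<\sigma\tau$, so $\widehat\Gamma=\sqrt{\mu^*}/(\sigma\tau+\mu^*)$. This proves (17). The equality statement is the first case of Theorem 5.1(iii). □

Whenever $\|A\|\Delta>0$, the bound (17) is strictly smaller than (3). In particular, the pole in (3) does not reflect ill-conditioning of the problem. Nor does the condition number grow monotonically with $T$: in the setting of (4), it is largest when one of the eigenvalue intervals contains $\sigma\tau$.

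**Example 5.1.** Let $m=k=s=1$, $X=\mathbb R$, $Z=[-1,1]$, $T=A=\tau=c=1$, $b=0$ and $\sigma>0$. Let all scenarios equal $1$. Then $\bar x=0$ and $\Lambda=[0,1]$.

For $\sigma>1$, estimate (3) gives $1/(\sigma-1)$, whereas the true modulus is $1/((\sigma+1)\sqrt N)$. For $\sigma\le1$, estimate (3) does not apply, and Theorems 4.1 and 5.1 give

$$\kappa_W=\frac1{2\sqrt\sigma},\qquad\kappa_N=\max_{l=0,\dots,N}\varphi(l/N).$$

For $\sigma=1/2$ and odd $N$, the relative gap has exact order $N^{-2}$. Thus the order in (14) is attained.

**Example 5.2.** Condition (FS) cannot be omitted from Theorem 5.1(iii). Take $X=\mathbb R_+^2$, $Z=[-1,1]$, $T=(1,-1)$, $A=\tau=N=1$, $\sigma=2$, $c=0$ and $b=\bar\xi=0$. Near zero,
$$S(\xi)=\tfrac13\big(\max\{\xi,0\},\max\{-\xi,0\}\big).$$
Hence $\kappa_N=1/3$, while $\Lambda=\{0,1,2\}$ and $\Gamma=\sqrt2/4>1/3$.

### 5.3 Optimality of the loss factors

Theorem 5.1 leaves two gaps: the factor $\omega$ for the scenario modulus, and the factor $a_+/a_-$ for general $A$. Neither can be reduced to a smaller power by an efficiently computable estimate, unless P = NP.

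**Theorem 5.2.** *Fix $\delta\in(0,1)$ and $c_0\ge1$. Consider simple recourse problems with rational data, $X=\mathbb R^m$, $\sigma>0$, $\tau=N=1$ and a given solution. Each of the following tasks is NP-hard:*

*(i) for $A=I$, compute a number in $[\kappa_N,\ c_0\,\omega^{1-\delta}\kappa_N]$;*

*(ii) for invertible diagonal $A$, compute a number in $[\kappa_W,\ c_0\,(a_+/a_-)^{1-\delta}\kappa_W]$.*

The proof is given in the Appendix. For $\delta=0$ and $c_0=2$, Theorem 5.1 solves both tasks in polynomial time, because it suffices to approximate $a_+\Gamma$ from above within a factor of two.

## Appendix

**Proof of Theorem 5.2.** We reduce from the NP-complete problem PARTITION [9]. Given positive integers $\alpha_1,\dots,\alpha_r$, it asks whether $\sum_j\vartheta_j\alpha_j=0$ for some signs $\vartheta_j\in\{\pm1\}$. Following the idea of [10], we turn a singular submatrix into a nearly singular one.

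*The instance.* Let $m=r+1$ and $k=s=2r+1$. Let $T$ have the rows

$$t_0=(1,\dots,1,\varepsilon),\qquad t_j^\pm=(e_j,\pm\alpha_j)\quad(j=1,\dots,r),$$

where $e_j$ is the $j$th unit vector of $\mathbb R^r$. In products, these rows are treated as column vectors. Put $\beta:=3r+1+2\sum_j\alpha_j$, so that $\|T\|_F\le\beta$ for all $\varepsilon\in[0,1]$. Choose a negative integer power $\varepsilon$ of two, of polynomial encoding length, such that

$$\varepsilon^\delta<\big(12c_0(r+1)\beta^{r+2}\big)^{-1}.\tag{18}$$

In particular, $\varepsilon\le\beta^{-r}/2$. Set

$$\varrho:=\frac{\varepsilon}{2(r+1)\beta},\quad\sigma:=\varrho^2,\quad Z:=[-1,1]^k,\quad\bar\xi:=0,\quad b:=(0,1,\dots,1)^\top,\quad c:=T^\top b.$$

Take $A=I$ for (i) and $A=\operatorname{diag}(1,\varrho,\dots,\varrho)$ for (ii).

Then $\bar x=0$ is optimal. Condition (FS) holds, and hence so does (TR). The active faces of $Z$ correspond, through their free coordinates, to the sets $\mathcal J$ of rows that contain $t_0$. Denote the associated submatrices by $T_{\mathcal J}$.

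*Suppose that a partition exists.* Let $\mathcal J$ consist of $t_0$ and the rows $t_j^{\vartheta_j}$. For both choices of $A$, the first column of the corresponding matrix $J_\pi$ is
$$u=(\sigma I+T_{\mathcal J}^\top T_{\mathcal J})^{-1}t_0.$$
This vector minimizes $\|T_{\mathcal J}u-e_0\|^2+\sigma\|u\|^2$, where $e_0$ is the unit vector belonging to the row $t_0$.

The vector $u^\circ:=\varepsilon^{-1}(-\vartheta_1\alpha_1,\dots,-\vartheta_r\alpha_r,1)$ satisfies $T_{\mathcal J}u^\circ=e_0$ and $\|u^\circ\|\le\beta/\varepsilon$. Hence
$$\|T_{\mathcal J}u-e_0\|\le\frac{\varrho\beta}{\varepsilon}=\frac1{2(r+1)}.$$
Subtracting the other $r$ rows of $T_{\mathcal J}$ from $t_0$ gives $(0,\dots,0,\varepsilon)$. Therefore $|\varepsilon u_{r+1}-1|\le1/2$, and Theorem 4.1(ii) yields

$$\kappa_W\ge\kappa_N\ge\|u\|\ge\frac1{2\varepsilon}.\tag{19}$$

*Suppose that no partition exists.* Let $T^0_{\mathcal J}$ be the integer matrix obtained by setting $\varepsilon=0$, and let $l$ be its rank. We claim that $\operatorname{rank}T_{\mathcal J}\le l$.

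If not, the span of the rows other than $t_0$ contains $(1,\dots,1,0)$ but not $(0,\dots,0,1)$. The second property means that $\mathcal J$ contains at most one of $t_j^+,t_j^-$ for each $j$. The first then forces it to contain exactly one for each $j$, with signs that form a partition. This contradiction proves the claim.

The product of the squared nonzero singular values of $T^0_{\mathcal J}$ is the sum of its squared minors of order $l$, and so is at least one. Each singular value is at most $\beta$, and $l\le r+1$. The smallest nonzero one is therefore at least $\beta^{-r}$. Since $\|T_{\mathcal J}-T^0_{\mathcal J}\|=\varepsilon$, the claim shows that all nonzero singular values of $T_{\mathcal J}$ are at least $\beta^{-r}/2$. Consequently,

$$\big\|(\sigma I+T_{\mathcal J}^\top T_{\mathcal J})^{-1}T_{\mathcal J}^\top\big\|\le2\beta^r\quad\text{for all }\mathcal J.\tag{20}$$

In case (i), Theorem 4.1 gives $\kappa_N\le2\beta^r$.

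In case (ii), every $(M,G)\in\mathcal C$ satisfies
$$M=t_0t_0^\top+\sum_{t\ne t_0}d_t\,tt^\top,\qquad G\preceq t_0t_0^\top+\varrho^2M,$$
where the sum runs over the remaining rows and $d_t\in[0,1]$. With $u(d):=(\sigma I+M)^{-1}t_0$, it follows that
$$\gamma(\mathbb R^m,M,G)^2\le\|u(d)\|^2+\frac{\varrho^2}{4\sigma}=\|u(d)\|^2+\frac14.$$
By the Sherman–Morrison formula, $u(d)$ moves monotonically along a line segment when a single $d_t$ runs through $[0,1]$. Thus $\|u(d)\|$ attains its maximum at a vertex of the cube, where (20) applies. Theorem 4.2 gives $\kappa_W\le3\beta^r$.

*Conclusion.* We have $\eta\le\beta^2/\varrho^2$. By (14) and the choice of $A$, both $\omega$ and $a_+/a_-$ are at most $\beta/\varrho=2(r+1)\beta^2/\varepsilon$. If no partition exists, the number computed in either task is therefore at most
$$6c_0(r+1)\beta^{r+2}\varepsilon^{\delta-1},$$
which is less than $1/(2\varepsilon)$ by (18). If a partition exists, it is at least $1/(2\varepsilon)$ by (19). Either task thus decides PARTITION. □
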